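# A Convexity–Hardness Dichotomy for Nondegenerate Additive Decoding Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error spectrum of Elkayam and Feder gives achievability and converse bounds for any decoding metric. Its convexity in the input prior, on which prior optimization rests, was established only for maximum-likelihood decoding. We determine how far this convexity extends. Fix a discrete memoryless channel and a real-valued additive metric that satisfy a nondegeneracy condition; for a channel without zero entries, the condition says that the mismatch capacity is positive. Then the spectrum is convex at every blocklength if and only if the metric is *calibrated*: up to normalization, it is the log-likelihood of the channel obtained by merging the outputs that it does not distinguish. The same condition characterizes convexity of the random-coding error, and monotonicity and submodularity of the total success probability of a code. Every other nondegenerate metric, however close to maximum likelihood, simulates all graphs of bounded degree. Consequently, for each $k$ there are $k$ priors with exponentially small random-coding error whose uniform mixture has error at least $1-1/k-o(1)$. Moreover, given a set of admissible words whose length is logarithmic in the size of the set, it is NP-hard to tell whether the prior-optimized error is at most $\varepsilon$ or at least $1-\varepsilon$. For a calibrated metric on a rational channel, a linear program of polynomial size decides this.

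**Index Terms.** Error spectrum, mismatched decoding, meta-converse, prior optimization, submodularity, hardness of approximation.

## I. Introduction

Finite-blocklength bounds such as the random-coding bound and the meta-converse [2] depend on an input prior, which must be optimized before they are compared. Elkayam and Feder [1] express both directions through one object, the distribution of the pairwise error probability (PEP). Their framework applies to an arbitrary decoding metric. It also makes prior optimization a convex problem, but only under matched maximum-likelihood (ML) decoding.

This leaves a question. For which metrics is the spectrum convex in the prior? A small mismatch might cause only a small loss of convexity, or the optimization might remain tractable for some other reason. We show that, for nondegenerate additive metrics, neither happens.

### A. Calibration as the Dividing Line

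Some mismatched metrics inherit convexity. Hard-decision decoding on a symmetric soft-output channel is mismatched, but it is ML for the quantized channel. We call metrics of this kind calibrated.

For any other nondegenerate metric, consider two constant-composition ensembles whose compositions differ by $h$. Their output distributions differ by order $h^2$ in divergence. We show that the compositions can be chosen so that one ensemble gains order $h$ in score. Near the decoding threshold, its words then defeat the transmitted words of the other ensemble, although each ensemble is reliable alone. Balancing the linear gain against a quadratic cost lets us prescribe which ensembles interfere.

### B. Contributions

All results concern a fixed finite channel and a fixed real additive metric that are nondegenerate in the sense of Definition 1.

1. **The exact range of convexity (Theorem 3).** Convexity of the spectrum, convexity of the random-coding error, and monotonicity and submodularity of the total success probability, each required at all blocklengths, are all equivalent to calibration.

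2. **Failure in the reliable regime (Theorem 4).** Without calibration, a mixture of exponentially reliable ensembles can have error probability arbitrarily close to one.

3. **A complexity dichotomy (Theorem 5).** Over a given set of admissible words, the prior-optimized converse is a linear program for a calibrated metric. For every other metric it is NP-hard to distinguish error $\varepsilon$ from error $1-\varepsilon$. This holds simultaneously for the converse, the best code, and the best random-coding ensemble.

### C. Relation to Prior Work

The matched convexity in [1] builds on Polyanskiy's saddle-point analysis [3], and the resulting linear program is that of Matthews [4]. Barman and Fawzi [5] showed that the ML success probability is governed by a monotone submodular function. They proved that its optimum can be approximated within $1-1/e$, and that a better factor is NP-hard. The positive halves of our theorems are these results applied to a merged channel. The contribution here is the converse direction.

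Hardness results for one-shot coding [5], [6] take the channel as part of the input. Csiszár and Narayan [7] observed that zero-error coding is a mismatched-decoding problem. In that reduction the graph is written into the metric, so the alphabet grows with the graph. Here both channel and metric are fixed, and the mismatch may be arbitrarily small. It is also known from examples that mismatched achievable rates need not be concave in the prior [8]. We know of no earlier characterization of the convex case.

The proof uses the constant-composition analysis of Csiszár and Körner [9] and Hui [10], in the dual form of [11]; its connection with entropic optimal transport appears in [12]. For symmetric binary-input channels, calibration is, up to scale, the familiar symmetry condition on log-likelihood ratios [13]. The code construction combines a second-moment version of soft covering [14], concatenation [15], and concentration of measure [16].

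### D. Organization

Section II states the results. Section III constructs ensembles with prescribed score margins, and Section IV turns them into graphs. Section V proves the main theorems, and Section VI concludes. The appendices contain the code constructions. Logarithms are natural.

## II. Calibrated Metrics and the Dichotomy

This section recalls the identities needed from [1], defines calibration, and states the main theorems.

### A. The spectrum

Let $W$ be a channel between finite alphabets $\mathcal X$ and $\mathcal Y$, used without memory. A metric $q:\mathcal X\times\mathcal Y\to\mathbb R$ is extended to words by summation. The decoder selects a codeword of largest score and breaks ties uniformly at random.

For a prior $Q$ on $\mathcal X^n$, let $(X,Y)\sim Q\cdot W^n$, and let $U$ be independent and uniform on $[0,1]$. The PEP and the spectrum are
$$p_e=Q\{x':q(x',Y)>q(X,Y)\}+U\,Q\{x':q(x',Y)=q(X,Y)\},\qquad F(Q;z)=\mathbb P\{p_e\ge e^{-z}\}.$$
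By [1, Thm. 8], the average error of $M\ge2$ codewords drawn independently from $Q$ is
$$\bar P_e(M;Q)=1-\mathbb E(1-p_e)^{M-1}=\int_0^1F(Q;-\log w)\,(M-1)(1-w)^{M-2}\,dw.\tag{1}$$
By [1, Thm. 11], a code $\mathcal C$ of size $M$ with empirical prior $Q^{\mathcal C}$ has error $P_e(\mathcal C)=F(Q^{\mathcal C};\log M)$. Under ML decoding, [1, Lem. 24] gives
$$1-F(Q;z)=\max\Big\{\sum_{x,y}v(x,y)W^n(y|x):\ 0\le v(x,y)\le Q(x),\ \sum_xv(x,y)=e^{-z}\ \ \forall y\Big\}.\tag{2}$$

For a set $\mathcal S\subseteq\mathcal X^n$ of admissible words, let $F^*(\mathcal S,M)$ and $\bar P_e^*(\mathcal S,M)$ be the infima of $F(Q;\log M)$ and $\bar P_e(M;Q)$ over priors on $\mathcal S$. Let $P_e^*(\mathcal S,M)$ be the least error of $M$ codewords from $\mathcal S$, with repetitions allowed. Then
$$F^*(\mathcal S,M)\le P_e^*(\mathcal S,M)\le\bar P_e^*(\mathcal S,M).\tag{3}$$
The *total success probability* of a code is $A(\mathcal C)=|\mathcal C|(1-P_e(\mathcal C))$, with $A(\emptyset)=0$.

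### B. Nondegeneracy and calibration

**Definition 1 (Nondegeneracy).** The pair $(W,q)$ is *nondegenerate* if there are two inputs, labeled $0$ and $1$, such that $W(\cdot|0)$ and $W(\cdot|1)$ have the same support and
$$\mu\triangleq\sum_y\big(W(y|1)-W(y|0)\big)\big(q(1,y)-q(0,y)\big)>0.\tag{4}$$

For a channel without zero entries, this is the condition of [7] for positive mismatch capacity.

Call two outputs $y,y'$ equivalent if $q(x,y)-q(x,y')$ does not depend on $x$. The decoder cannot distinguish them. Write $\bar y$ for the class of $y$, and define the *merged channel* by $\bar W(\bar y|x)=\sum_{y'\in\bar y}W(y'|x)$.

**Definition 2 (Calibration).** The metric is *calibrated* if there are $s>0$ and $B:\mathcal Y\to[0,\infty)$ such that $\bar W(\bar y|x)=B(y)e^{sq(x,y)}$ for all $x,y$.

### C. Main theorems

**Theorem 3 (Range of convexity).** *For a nondegenerate pair $(W,q)$, the following are equivalent.*

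*(a) The metric is calibrated.*

*(b) $Q\mapsto F(Q;z)$ is convex for every $n$ and $z$.*

*(c) $Q\mapsto\bar P_e(M;Q)$ is convex for every $n$ and $M$.*

*(d) For every $n$, $A(\mathcal C)\le A(\mathcal C')$ whenever $\mathcal C\subseteq\mathcal C'\subseteq\mathcal X^n$.*

*(e) For every $n$, $A$ is submodular on the subsets of $\mathcal X^n$.*

**Theorem 4 (Mixtures of reliable ensembles).** *Let $(W,q)$ be nondegenerate and uncalibrated, and fix $k\ge2$. Along a sequence $n\to\infty$ there are $M=e^{\Theta(n)}$ and priors $Q_1,\dots,Q_k$ on $\mathcal X^n$ such that*
$$\max_i\bar P_e(M;Q_i)\le e^{-\Omega(n)},\qquad \bar P_e\Big(M;\frac1k\sum_iQ_i\Big)\ge1-\frac1k-o(1).$$

**Theorem 5 (Dichotomy).** *Fix a nondegenerate pair $(W,q)$. An instance consists of an explicitly listed set $\mathcal S\subseteq\mathcal X^n$ with $n\le C\log|\mathcal S|$, and an integer $M$.*

*(i) If the metric is calibrated and $W$ is rational, then for every fixed $C$, the value $F^*(\mathcal S,M)$ is computable in polynomial time.*

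*(ii) If the metric is uncalibrated, then for every $\varepsilon\in(0,\frac12)$ there is a $C$ for which it is NP-hard to distinguish $\bar P_e^*(\mathcal S,M)\le\varepsilon$ from $F^*(\mathcal S,M)\ge1-\varepsilon$.*

By (3), part (ii) applies to each of the three optimized error probabilities.

### D. Worked example: two reliability levels

A bit passes through one of two binary symmetric channels, with crossover probabilities $0<p_1<p_2<\frac12$. The channel is chosen by a fair coin that the receiver sees. The decoder minimizes a weighted Hamming distance, with weights $w_1,w_2\ge0$ that are not both zero. This pair is nondegenerate.

If one weight vanishes, the two outputs of that channel merge into an erasure. If $w_1=w_2$, the merged channel is binary symmetric. Otherwise no outputs merge. The metric is therefore calibrated exactly when
$$\frac{w_1}{w_2}\in\Big\{0,\ 1,\ \frac{\log((1-p_1)/p_1)}{\log((1-p_2)/p_2)},\ \infty\Big\}.$$
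Theorems 4 and 5(ii) apply at every other ratio.

## III. Margins Between Constant-Composition Ensembles

Throughout Sections III and IV, the pair $(W,q)$ is nondegenerate and uncalibrated. The goal of this section is a sequence of $k$ ensembles of equal rate. Each is reliable alone, and each defeats all earlier ones by nearly the same margin.

### A. Potentials

For a prior $P$ on $\mathcal X$, let $\tau(P)=\sum_{x,y}P(x)W(y|x)q(x,y)$ be the mean score of the transmitted letter. For priors $P,P'$ with the same support, let $\Pi(P,P')$ be the set of joint laws with marginals $P$ and $P'W$. These describe a competitor of composition $P$ at an output produced by composition $P'$. Write $I(V)$ for the mutual information of a joint law $V$.

For $s>0$, consider the following function of $a:\operatorname{supp}P\to\mathbb R$:
$$\sum_y(P'W)(y)\log Z(y)-\sum_xP(x)a(x),\qquad Z(y)=\sum_xP(x)e^{sq(x,y)+a(x)}.\tag{5}$$
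Modulo constant functions, it is coercive and has a positive definite Hessian. Its minimizer $a$ is therefore unique modulo constants, and is smooth in $(s,P,P')$ on a fixed support. Stationarity says that
$$V_s(x,y)=P(x)(P'W)(y)\,e^{sq(x,y)+a(x)}/Z(y)$$
belongs to $\Pi(P,P')$. Substitution shows that every $V\in\Pi(P,P')$ satisfies
$$s\,\mathbb E_Vq-I(V)=\big(\text{minimum of (5)}\big)-D(V\|V_s).\tag{6}$$
For $P'=P$, define the imbalance $e_s(P)=\mathbb E_{V_s}q-\tau(P)$.

**Lemma 6 (Choice of scale).** *For some $s>0$, the function $P\mapsto e_s(P)$ either vanishes identically or takes both signs.*

*Proof.* Let $P$ be uniform on $\{0,1\}$. As $s\to0$, $V_s$ tends to the product coupling, so $e_s(P)\to-\mu/4<0$. As $s\to\infty$, $\mathbb E_{V_s}q$ tends to the maximum of $\mathbb E_Vq$ over $\Pi(P,P)$. This linear functional is nonconstant, and $P\cdot W$ is a relative interior point of $\Pi(P,P)$ by the support condition. Hence $e_s(P)>0$ for large $s$.

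The sets $\{s:e_s(P)<0\text{ for some }P\}$ and $\{s:e_s(P)>0\text{ for some }P\}$ are thus nonempty, and they are open. Since $(0,\infty)$ is connected, they either intersect or fail to cover it. ∎

Scaling $q$ changes neither the decoder nor calibration, so we assume from now on that this $s$ equals $1$. Put
$$\Psi(P,P')=\max_{V\in\Pi(P,P')}\{\mathbb E_Vq-I(V)\}-\tau(P').$$
Differentiating (5) at its minimizer gives, for zero-sum directions $\delta,\delta'$ on the common support,
$$d\Psi=-\langle a,\delta\rangle+\langle b,\delta'\rangle,\qquad b(x)=\sum_yW(y|x)\big(\log Z(y)-q(x,y)\big).\tag{7}$$
We write $a_P,b_P$ for these potentials when $P'=P$, and regard them modulo constants.

On the inputs $\{0,1\}$ the potentials are explicit. Let $\pi=P(1)$, $\pi'=P'(1)$, and $T=q(1,Y)-q(0,Y)$. Let $f_x$ be the law of $T$ under input $x$, and $\mathbb E_x$ the corresponding expectation. The laws $f_0,f_1$ have the same support, and $\mathbb E_1T-\mathbb E_0T=\mu$.

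With $\zeta=\frac{\pi}{1-\pi}e^{a(1)-a(0)}$, the marginal constraint reads
$$\pi=(1-\pi')\varphi_0(\zeta)+\pi'\varphi_1(\zeta),\qquad\varphi_x(\zeta)=\mathbb E_x\frac{\zeta e^T}{1+\zeta e^T},\tag{8}$$
and
$$b(1)-b(0)=\sum_\ell\big(f_1(\ell)-f_0(\ell)\big)\log(1+\zeta e^\ell)-\mathbb E_1T.\tag{9}$$
Every $\zeta>0$ occurs on the diagonal $\pi=\pi'$, namely at $\pi/(1-\pi)=\varphi_0(\zeta)/(1-\varphi_1(\zeta))$. On the diagonal,
$$e^{a(1)-a(0)}=\varrho(\zeta)\triangleq\frac{\sum_\ell f_1(\ell)/(1+\zeta e^\ell)}{\sum_\ell f_0(\ell)e^\ell/(1+\zeta e^\ell)}.\tag{10}$$

### B. A linear gain and a quadratic cost

The next lemma is the only place where the lack of calibration is used. It supplies a direction that helps an ensemble against the others without changing its own reliability to first order.

**Lemma 7 (Linear gain).** *There are priors $P_1,P_2$ and zero-sum vectors $\delta_1,\delta_2$ on their respective supports such that*
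$$\sum_{r=1}^2\langle a_{P_r},\delta_r\rangle=\sum_{r=1}^2\langle b_{P_r},\delta_r\rangle=-1.$$

*Proof.* Put $g_P=a_P-b_P$.

*Step 1: some prior $P_1$ has $a_{P_1}\ne0$.* Suppose not, and choose one representative $y$ of each output class. For every $P$ of full support and every $x$, the marginal constraint becomes
$$\sum_{\bar y}\frac{e^{q(x,y)}\sum_{x'}P(x')\bar W(\bar y|x')}{\sum_{x'}P(x')e^{q(x',y)}}=1.$$
The left side is homogeneous of degree zero, so this is an identity of rational functions of $P\in\mathbb R^{\mathcal X}$. The denominators are pairwise nonproportional linear forms, by the definition of the classes.

Multiply by one denominator and evaluate at a generic point of its zero hyperplane. The corresponding numerator must vanish there. Thus $\bar W(\bar y|\cdot)$ is proportional to $e^{q(\cdot,y)}$ for every $y$. The metric would be calibrated, a contradiction.

*Step 2: for each $\lambda\ne0$, some prior $P$ on $\{0,1\}$ has $a_P\ne\lambda g_P$.* Otherwise $(1-\lambda)a_P+\lambda b_P=0$ for all such $P$. Differentiating (9) and (10) gives the rational identity
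$$(1-\lambda)\frac{\varrho'(\zeta)}{\varrho(\zeta)}+\lambda\sum_\ell\frac{f_1(\ell)-f_0(\ell)}{\zeta+e^{-\ell}}=0.$$
At $\zeta=-e^{-\ell}$, with $\ell$ in the common support, the numerator and denominator of (10) both have simple poles. Hence $\varrho$ is finite and nonzero there, and $\varrho'/\varrho$ has no pole. Taking residues gives $f_1=f_0$, which contradicts $\mu>0$.

*Step 3.* If $a_{P_1}=\lambda g_{P_1}$ for some $\lambda$, then $\lambda$ is unique and nonzero, and we choose $P_2$ by Step 2. Otherwise we choose $P_2$ arbitrarily. In both cases $(a_{P_1},a_{P_2})$ is not a multiple of $(g_{P_1},g_{P_2})$. Zero-sum vectors form the dual space of functions modulo constants. So some $(\delta_1,\delta_2)$ takes the value $-1$ on the first pair and $0$ on the second. ∎

**Lemma 8 (Quadratic cost).** *For priors on $\{0,1\}$, there is $\pi_*\in(0,1)$ with $\kappa\triangleq\partial_\pi\partial_{\pi'}\Psi(\pi_*,\pi_*)>0$.*

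*Proof.* By (7), $\partial_{\pi'}\Psi$ is the function of $\zeta$ in (9). It tends to $-\mathbb E_1T$ as $\zeta\to0$, and to the larger value $-\mathbb E_0T$ as $\zeta\to\infty$. Its derivative is therefore positive at some $\zeta_*$. Let $\pi_*$ be the diagonal point corresponding to $\zeta_*$. By (8), $\partial\zeta/\partial\pi>0$, and the chain rule completes the proof. ∎

### C. Equal margins

Divide a block into segments $r$ of relative lengths $\omega_r>0$. Ensemble $i$ has composition $P_r^i$ on segment $r$, with support independent of $i$. At rate $R$, the *margin* of ensemble $i$ over ensemble $j$ is
$$\Gamma_{ij}=\max\Big\{\sum_r\omega_r\mathbb E_{V_r}q:\ V_r\in\Pi(P_r^i,P_r^j),\ \sum_r\omega_rI(V_r)\le R\Big\}-\sum_r\omega_r\tau(P_r^j).\tag{11}$$
It measures, per letter, how far the best competitor from ensemble $i$ outscores a word transmitted from ensemble $j$.

**Proposition 9 (Equal margins).** *For every $k\ge2$ and $\varepsilon\in(0,1)$, there are finitely many segments, $k$ ensembles, and $R,\Delta>0$ such that*
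$$|\Gamma_{ij}-\Delta|<\varepsilon\Delta\quad(i>j),\qquad\Gamma_{ij}<-\Delta/2\quad(i\le j).$$

*Proof.* We use unnormalized weights. Dividing the weights, $R$, and $\Delta$ by the total weight normalizes them.

*Step 1 (base point).* Take two segments with the priors $P_1,P_2$ of Lemma 7. Take $4k$ further segments, labeled $(l,\pm)$ for $1\le l\le2k$, with the binary prior $\pi_*$ of Lemma 8. Give all these segments weight one. By Lemma 6, adding at most one more segment of suitable weight makes $\sum_r\omega_re_1(P_r)=0$. Then
$$\sum_r\omega_r\Psi(P_r,P_r)=-R_0,\qquad R_0=\sum_r\omega_rI(V_r),$$
where $V_r$ is the optimal coupling on segment $r$. Here $R_0>0$, because $T$ is nonconstant and so the coupling at $\pi_*$ is not a product.

*Step 2 (perturbation).* For $1\le i\le k$, define $u_i\in\mathbb R^{2k}$ by
$$u_i(l)=\begin{cases}1,&i<l<i+k,\\ \tfrac12,&l\in\{i,i+k\},\\0,&\text{otherwise.}\end{cases}$$
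These vectors have equal norms, and $\|u_i-u_j\|^2=2|i-j|-1$ for $i\ne j$.

For small $\eta>0$, ensemble $i$ uses $P_r+2\kappa\eta^2i\,\delta_r$ on segments $r=1,2$, and $\pi_*\pm\eta u_i(l)$ on segment $(l,\pm)$. The balancing segment is unchanged.

Expand $\Psi$ by Taylor's theorem. By (7) and Lemma 7, the first two segments contribute $2\kappa\eta^2(i-j)+O(\eta^4)$. Odd powers cancel between $(l,+)$ and $(l,-)$, so these segments contribute
$$\eta^2\big(\Psi_{\pi\pi}\|u_i\|^2+2\kappa\langle u_i,u_j\rangle+\Psi_{\pi'\pi'}\|u_j\|^2\big)+O(\eta^4)=\eta^2\big(C_0-\kappa\|u_i-u_j\|^2\big)+O(\eta^4),$$
where $C_0$ does not depend on $i,j$. Set $\Delta=\kappa\eta^2/2$ and $R=R_0-C_0\eta^2-\Delta$. Then
$$\sum_r\omega_r\Psi(P_r^i,P_r^j)+R=\Delta\big(4(i-j)-2\|u_i-u_j\|^2-1\big)+O(\eta^4).\tag{12}$$
The coefficient of $\Delta$ equals $1$ for $i>j$, and is at most $-1$ for $i\le j$.

*Step 3 (rate constraint).* By the definition of $\Psi$, the left side of (12) is an upper bound on $\Gamma_{ij}$. We show that it is attained up to $O(\eta^4)$.

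Let $V_r^{ij}$ attain $\Psi(P_r^i,P_r^j)$, and put
$$V_r(\xi)=(1-\xi)V_r^{ij}+\xi\,P_r^i\otimes P_r^jW,\qquad J(\xi)=\sum_r\omega_rI(V_r(\xi)).$$
These are couplings for all $\xi$ in a fixed neighborhood of zero, since $V_r^{ij}$ is bounded below on the product of its marginal supports. Smoothness and the same cancellation as in Step 2 give $J(0)=R+O(\eta^2)$.

The function $J$ is convex and $J(1)=0$. Hence $J(\xi)\le(1-\xi)J(0)$ for $0\le\xi\le1$, with the reverse inequality for small negative $\xi$. Since $R_0>0$, some $\xi=O(\eta^2)$ satisfies $J(\xi)=R$. By (6), the resulting feasible point falls short of the upper bound by
$$\sum_r\omega_rD(V_r(\xi)\|V_r^{ij})=O(\xi^2)=O(\eta^4).$$
Taking $\eta$ small completes the proof. ∎

## IV. From Margins to Graphs

An optimizer may use any subset of the admissible words. We therefore need codes whose margins survive the deletion of most of their words. In this section, $Y$ is the channel output for the transmitted word.

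### A. Layered codes

**Lemma 10 (Layered codes).** *For every $k\ge2$ and $\varepsilon\in(0,1)$ there are $L\in\mathbb N$ and $\theta,c>0$ with the following property. For all large $t$, one can construct, deterministically and in time $e^{O(t)}$, lists $\mathcal C_1,\dots,\mathcal C_k$ of words in $\mathcal X^{Lt}$, of a common size $K\ge e^{2ct}$, such that:*

*(C1) If an entry $x$ of $\mathcal C_j$ is sent, then with probability at least $1-e^{-ct}$, every other entry of $\mathcal C_1,\dots,\mathcal C_j$ scores less than $x$, and no entry of any list scores more than $q(x,Y)+(1+\varepsilon)\theta t$.*

*(C2) Let $i>j$, and let $S$ consist of at least $Ke^{-ct}$ entries of $\mathcal C_i$. If $X$ is uniform on $\mathcal C_j$, then with probability at least $1-e^{-ct}$, some entry of $S$ scores at least $q(X,Y)+(1-\varepsilon)\theta t$.*

The proof is in Appendices A and B. Random codes of a fixed length $L$ realize the margins of Proposition 9 with a uniformly distributed competitor. Concatenation then makes the construction explicit, and concentration of measure gives (C2).

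### B. Simulating a graph

In a properly colored graph, say that $v'$ *dominates* $v$ if the two vertices are adjacent and $v'$ has the larger color.

**Theorem 11 (Graph simulation).** *Let $(W,q)$ be nondegenerate and uncalibrated. For every $d\ge1$ there are $c,C_1>0$ and a deterministic algorithm with the following behavior. Its input is a graph on $N$ vertices of maximum degree at most $d$, a proper coloring $\chi$ with colors $1,\dots,d+1$, and an integer $t\ge C_1\log(2N)$. In time $e^{O(t)}$ it outputs disjoint sets $\mathcal S_v\subseteq\mathcal X^n$, one per vertex, with $n=\Theta(t)$ and a common size $K\ge e^{2ct}$, such that:*

*(G1) If $x\in\mathcal S_v$ is sent, then with probability at least $1-e^{-ct}$, it strictly outscores every other word of every $\mathcal S_{v'}$ for which $v'$ does not dominate $v$.*

*(G2) Let $v'$ dominate $v$, and let $S\subseteq\mathcal S_{v'}$ have at least $Ke^{-ct}$ words. If $X$ is uniform on $\mathcal S_v$, then with probability at least $1-e^{-ct}$, some word of $S$ strictly outscores $X$.*

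*Proof.* Put $m=2d$, and apply Lemma 10 with $k=d+1$ and $\varepsilon=1/(2m)$. We attach to each vertex an address whose score penalty is below the margin for neighbors and above it for nonneighbors.

*Step 1 (parameters).* Since $(m-1)/m<(1-\varepsilon)/(1+\varepsilon)$, there are rationals $\lambda>0$ and $\sigma\in(0,\frac18)$ with
$$\lambda\mu\big[(m-1)(\tfrac12+\sigma)+\sigma\big]<(1-\varepsilon)\theta,\qquad\lambda\mu\big[m(\tfrac12-\sigma)-\sigma\big]>(1+\varepsilon)\theta.\tag{13}$$
Let $u=\lfloor\lambda t\rfloor$. Greedily choose $N$ binary strings of length $u$ whose pairwise distances lie in $[(\frac12-\sigma)u,(\frac12+\sigma)u]$. Each chosen string excludes a fraction at most $2e^{-2\sigma^2u}$ of all strings, so this succeeds when $C_1$ is large.

*Step 2 (addresses).* Greedily partition the edges into $m$ matchings, some possibly empty. For each matching, assign strings to vertices so that two vertices share a string exactly when they are matched to each other. Concatenate the $m$ strings of vertex $v$. Replace each bit $0$ by the input pair $(0,1)$ and each bit $1$ by $(1,0)$. Call the result $z_v$, and set
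$$\mathcal S_v=\{z_v\}\times\mathcal C_{\chi(v)}.$$

*Step 3 (penalties).* Suppose $z_v$ is sent and $Y'$ is received on the address coordinates. Each bit in which the address of $v'$ differs contributes an independent bounded term of mean $\mu$ to the penalty $q(z_v,Y')-q(z_{v'},Y')$. By Hoeffding's inequality, all penalties are within $\sigma\mu u$ of their means, except with probability $Ne^{-\Omega(t)}$.

Neighbors have $m-1$ differing strings, and distinct nonneighbors have $m$. By (13), for large $t$ the penalty is therefore positive for every $v'\ne v$. It is less than $(1-\varepsilon)\theta t$ for neighbors and greater than $(1+\varepsilon)\theta t$ for nonneighbors.

After decreasing $c$ and increasing $C_1$, (C1) gives (G1) and (C2) gives (G2). No two entries are the same word, since (G1) applies to each pair in at least one direction. The algorithm uses only finitely many rational constants and fixed lists, all depending on $(W,q,d)$ alone. ∎

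## V. Proofs of the Main Theorems

The calibrated case reduces to known results. The uncalibrated case follows by applying Theorem 11 to a clique, a four-cycle, and a general graph of bounded degree.

### A. Mixtures

*Proof of Theorem 4.* Apply Theorem 11 to the complete graph on $k$ vertices, with $\chi(v)=v$, and let $t\to\infty$. Let $Q_v$ be uniform on $\mathcal S_v$, and put $M=\lceil Ke^{-ct/2}\rceil$.

Under $Q_v$, an error requires either a failure of (G1) or a repetition of the transmitted word. Hence
$$\bar P_e(M;Q_v)\le e^{-ct}+(M-1)/K\le2e^{-ct/2}.$$

Under the uniform mixture, at least $M/(2k)$ competitors fall in $\mathcal S_k$, with probability tending to one. The expected number of coinciding pairs is at most $M^2/K=o(M)$. So, with probability tending to one, the competitors include at least $M/(4k)\ge Ke^{-ct}$ distinct words of $\mathcal S_k$.

The competitors are independent of the transmitted word and the output. By (G2), the conditional error probability tends to one given that the transmitted word lies in $\mathcal S_v$ with $v<k$. This event has probability $1-1/k$. ∎

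### B. Convexity and submodularity

*Proof of Theorem 3.* Suppose the metric is calibrated. At every output that can occur, it orders words exactly as $\bar W^n$ does, including ties. Thus $F$, $\bar P_e$, and $A$ are the ML quantities of $\bar W^n$.

The right side of (2) is concave in $Q$, which gives (b). By (1), (b) implies (c) for any metric. Finally,
$$A(\mathcal C)=\sum_{\bar y}\max_{x\in\mathcal C}\bar W^n(\bar y|x)$$
is a sum of monotone submodular functions, as observed in [5]. This gives (d) and (e).

Suppose the metric is uncalibrated. Theorem 4 contradicts (c), and hence (b). Next apply Theorem 11 to the four-cycle in which vertices $3$ and $4$ both dominate vertices $1$ and $2$. For a vertex set $J$, write $A_J=A(\bigcup_{v\in J}\mathcal S_v)/K$. By (G1) and (G2), as $t\to\infty$, $A_J$ tends to the number of vertices of $J$ that are not dominated within $J$. Thus
$$A_{\{1,2\}}\to2,\qquad A_{\{1,2,3\}}\to1,\qquad A_{\{1,2,4\}}\to1,\qquad A_{\{1,2,3,4\}}\to2.$$
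The first two limits contradict (d). All four together contradict (e). ∎

### C. Complexity

*Proof of Theorem 5.* For (i), apply (2) to $\bar W^n$ and maximize jointly over $Q$ and $v$. This is the linear program of [1]. It has $O(|\mathcal S||\mathcal Y|^n)$ variables and constraints, a number polynomial in $|\mathcal S|$.

For (ii), we use the following result of Alon, Feige, Wigderson, and Zuckerman [17]. For every $\rho>1$ there is a $d$ such that, given a graph of maximum degree at most $d$ and an integer $\alpha_0$, it is NP-hard to distinguish $\alpha\ge\alpha_0$ from $\alpha\le\alpha_0/\rho$. Here $\alpha$ is the independence number.

Take $\rho=4e/\varepsilon^2$. Color the graph greedily, and apply Theorem 11 with $t=O(\log(2N))$ large enough that $Ne^{-ct}\le\varepsilon/2$. Output
$$\mathcal S=\bigcup_v\mathcal S_v,\qquad M=\lceil\varepsilon\alpha_0K/2\rceil.$$
This takes polynomial time, and $n=O(\log K)=O(\log|\mathcal S|)$.

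*Case $\alpha\ge\alpha_0$.* Let $Q$ be uniform on the union of the sets $\mathcal S_v$ over an independent set of size $\alpha_0$. By (G1),
$$\bar P_e(M;Q)\le e^{-ct}+\frac{M-1}{\alpha_0K}\le\varepsilon.$$

*Case $\alpha\le\alpha_0/\rho$.* Let $\mathcal C$ be any code with words in $\mathcal S$. All copies of a word $x$ together contribute to $A(\mathcal C)$ at most the probability that no codeword strictly outscores $x$ when $x$ is sent.

Call $v$ *heavy* if $\mathcal C$ contains at least $Ke^{-ct}$ distinct words of $\mathcal S_v$. A vertex that is not heavy contributes at most $Ke^{-ct}$. By (G2), so does a vertex dominated by a heavy vertex. The remaining vertices form an independent set, and each contributes at most $K$. Therefore
$$A(\mathcal C)\le K(\alpha+Ne^{-ct})\le2\alpha K.$$
Average this bound over random codes drawn from any prior $Q$ on $\mathcal S$. By (1) and $(1-1/M)^{M-1}\ge1/e$,
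$$1-F(Q;\log M)\le e\big(1-\bar P_e(M;Q)\big)\le\frac{2e\alpha K}{M}\le\frac{4e}{\varepsilon\rho}=\varepsilon.\qquad∎$$

**Remark 12 (Role of nondegeneracy).** Unless $\mathrm P=\mathrm{NP}$, neither half of Definition 1 can simply be dropped from Theorem 5(ii).

On a channel without zeros, the metric $q=-\log W$ violates (4). It has $A(\mathcal C)\le1$ for every code, so $P_e^*=1-1/M$.

On the noiseless binary channel, the metric $q(x,y)=\mathbf 1\{x=y\}+\sqrt2\,x$ is uncalibrated and satisfies (4), but violates the support condition. A word $x'$ defeats $x$ exactly when $\sqrt2(|x'|-|x|)>d_H(x,x')$, where $|\cdot|$ is Hamming weight. This relation is a partial order. A best code is then obtained from a largest antichain, which can be found in polynomial time.

## VI. Conclusion

For nondegenerate additive metrics on finite memoryless channels, two statements summarize the paper.

*Convexity ends exactly at calibration.* For calibrated metrics, the optimization methods of [1] apply to the merged channel. For all others, convexity fails even among exponentially reliable ensembles.

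*The loss of convexity is a computational obstruction.* Every fixed uncalibrated metric encodes the independent-set problem in the choice of a prior on a given set of words.

The hardness theorem concerns a prescribed set $\mathcal S$. It does not settle the complexity of the unrestricted problem $\mathcal S=\mathcal X^n$. Degenerate pairs, such as those on the Z-channel, and metrics that take the value $-\infty$ are also not classified here.

## Appendix A: Seed Codes

Apply Proposition 9 with $\varepsilon/2$ in place of $\varepsilon$. Put $\theta=\Delta L$ and $\tau_j=\sum_r\omega_r\tau(P_r^j)$. When $x$ is sent, the *gain* of $x'$ is $q(x',Y)-q(x,Y)$.

**Lemma 13 (Seed codes).** *For all large $L$, there are lists $\mathcal B_1,\dots,\mathcal B_k$ in $\mathcal X^L$, of a common size $M_0\in[2,e^{LR}]$, such that:*

*(S1) If any entry of $\mathcal B_j$ is sent, then with probability at least $1-L^{-3}$, every other entry of $\mathcal B_1,\dots,\mathcal B_j$ has gain at most $-\theta/2$, and every entry of every list has gain at most $(1+\varepsilon/2)\theta$.*

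*(S2) For $i>j$, a uniform entry $X$ of $\mathcal B_j$ and its output $Y$ can be coupled with a uniform entry $X'$ of $\mathcal B_i$ so that $X'$ has gain at least $(1-\varepsilon/2)\theta$ with probability at least $1-L^{-3}$.*

*Proof.* *Step 1 (pairwise estimates).* Use segments of lengths $\omega_rL+O(1)$. On each segment, fix a type within $O(1/L)$ of $P_r^i$ and with the same support. Let $\mathcal T_i$ be the set of words with these types. Define
$$\vartheta_{ij}^+=\begin{cases}\tau_j-\Delta/2-\sigma,&i\le j,\\ \tau_j+(1+\varepsilon/2)\Delta-\sigma,&i>j,\end{cases}\qquad\vartheta_{ij}^-=\tau_j+(1-\varepsilon/2)\Delta+\sigma\quad(i>j).$$
Fix $\sigma>0$ small enough that $\vartheta_{ij}^+>\tau_j+\Gamma_{ij}$ for all $i,j$, and $\vartheta_{ij}^-<\tau_j+\Gamma_{ij}$ for $i>j$.

Let $\mathcal D_j$ consist of the outputs whose type on each segment is supported within the support of $P_r^jW$ and lies within $\sigma'$ of that law. We claim that, for small $\sigma',\gamma>0$ and large $L$, every $y\in\mathcal D_j$ satisfies
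$$\mathbb P\{q(X',y)\ge\vartheta_{ij}^+L\}\le e^{-L(R+\gamma)},\tag{14}$$
$$p_{ij}(y)\triangleq\mathbb P\{q(X',y)\ge\vartheta_{ij}^-L\}\ge e^{-L(R-\gamma)}\quad(i>j),\tag{15}$$
where $X'$ is uniform on $\mathcal T_i$.

The probability that $(X',y)$ has given feasible segment joint types $V_r$ is $\exp(-L\sum_r\omega_rI(V_r)+O(\log L))$, and there are polynomially many joint types. If (14) failed for arbitrarily small $\sigma',\gamma$ and arbitrarily large $L$, compactness would give a feasible point of (11) with mean score at least $\vartheta_{ij}^+$. This is impossible.

For (15), mix an optimizer of (11) with a small amount of the product coupling. The result has total information below $R$ and mean score above $\vartheta_{ij}^-$. It is also positive on the product of the marginal supports. It can therefore be adjusted to nearby marginals and rounded to joint types while retaining both strict inequalities.

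By Hoeffding's inequality, for every transmitted $x\in\mathcal T_j$,
$$\mathbb P\{Y\in\mathcal D_j,\ |q(x,Y)-\tau_jL|\le\sigma L\}\ge1-e^{-\Omega(L)}.\tag{16}$$

*Step 2 (random lists).* Draw $M_1=\lceil e^{LR}\rceil$ words independently and uniformly from each $\mathcal T_i$. By (14), (16), and the union bound, the event in (S1) fails with probability $e^{-\Omega(L)}$, averaged over the lists and the transmitted entry.

*Step 3 (an approximate coupling).* Fix $i>j$. Denote the entries of list $j$ by $x_m$ and those of list $i$ by $x'_{m'}$. Set $w(x',y)=0$ for $y\notin\mathcal D_j$, and otherwise
$$w(x',y)=\frac{\mathbf 1\{q(x',y)\ge\vartheta_{ij}^-L\}}{p_{ij}(y)}.$$
By (15), $w\le M_1e^{-\gamma L}$. Consider the measure
$$\Lambda(m,y,m')=M_1^{-2}\,W^L(y|x_m)\,w(x'_{m'},y).$$

Its $(m,y)$-marginal is the desired law $M_1^{-1}W^L(y|x_m)$ multiplied by $M_1^{-1}\sum_{m'}w(x'_{m'},y)$. For $y\in\mathcal D_j$, this factor has mean one and variance at most $e^{-\gamma L}$.

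Its $m'$-marginal is the uniform law multiplied by
$$M_1^{-1}\sum_m\sum_yW^L(y|x_m)\,w(x'_{m'},y).$$
The conditional mean of this factor given $x'_{m'}$ is constant on $\mathcal T_i$, by invariance under permutations within segments. Averaging over $x'_{m'}$ shows that the constant is $\mathbb P\{Y\in\mathcal D_j\}$. The conditional variance is again at most $e^{-\gamma L}$.

By (16) and the Cauchy–Schwarz inequality, both marginals have expected $\ell_1$ distance $e^{-\Omega(L)}$ from the desired laws.

*Step 4 (expurgation and rounding).* Fix lists for which all average failure probabilities in Step 2 and all distances in Step 3 are at most $\xi=e^{-\Omega(L)}$. From each list delete the $\lceil\sqrt\xi M_1\rceil$ entries of largest failure probability. Every remaining entry fails with probability at most $\sqrt\xi$, which proves (S1).

Restrict $\Lambda$ to the remaining indices. Its marginals are within $\xi'=O(\sqrt\xi+1/M_1)$ of the laws required in (S2). Regard it as a matrix with rows $(m,y)$ and columns $m'$. Scale down the rows, and then the columns, whose sums exceed their targets. This removes mass at most $2\xi'$. Complete the matrix to an exact coupling by adding a multiple of the product of the row and column deficits.

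The coupling gives probability at least $1-3\xi'$ to $\{q(X',Y)\ge\vartheta_{ij}^-L\}$. Together with (16), this proves (S2). ∎

## Appendix B: Concatenation

*Proof of Lemma 10.* Let $D=\max_{x,x',y}|q(x,y)-q(x',y)|$, the maximum being over single letters. Put
$$\beta=\frac{\varepsilon\Delta}{4(\Delta+D)},\qquad\gamma_0=h_2(L^{-2})+L^{-2}\log M_0,$$
where $h_2$ is the binary entropy function. Then $\gamma_0=O(1/L)$, while $\beta$ does not depend on $L$. Fix $L$ large enough that Lemma 13 applies and
$$L^{-3}\le\frac\beta2,\qquad\gamma_0\le\frac{\beta^2}8,\qquad2DL^{-3}<\min\Big\{\frac{\varepsilon\Delta}2,\ (L^{-2}-2L^{-3})\frac\Delta2\Big\}.\tag{17}$$

Greedily construct a code $\mathcal O\subseteq\{1,\dots,M_0\}^t$ of minimum distance greater than $t/L^2$. This takes time $e^{O(t)}$, and the volume bound for Hamming balls gives
$$K=|\mathcal O|\ge M_0^te^{-\gamma_0t}.$$
Obtain $\mathcal C_i$ by replacing each symbol of each word of $\mathcal O$ by the corresponding entry of $\mathcal B_i$. Set $c=\min\{\beta^2/8,\,2L^{-6}\}$. Since $M_0\ge2$ and $\beta<1/4$, we have $K\ge e^{2ct}$.

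*Proof of (C1).* Call a block bad if the event in (S1) fails there. For a fixed transmitted word the blocks are independent. By Hoeffding's inequality, at most $2t/L^3$ blocks are bad, except with probability $e^{-2t/L^6}\le e^{-ct}$.

Any other entry of $\mathcal C_1,\dots,\mathcal C_j$ uses a different seed entry in more than $t/L^2$ blocks. It loses at least $\Delta L/2$ in each such block that is not bad, and gains at most $DL$ in each bad block. Its total gain is negative by (17). An arbitrary entry of any list has gain at most
$$(1+\varepsilon/2)\theta t+2DLt/L^3\le(1+\varepsilon)\theta t.$$

*Proof of (C2).* First let $X$ be uniform on all of $\mathcal B_j^t$. Apply the coupling of (S2) independently in each block, obtaining $X'$ uniform on $\mathcal B_i^t$. The gain inequality in (S2) fails in at most $\beta t$ blocks, except with probability $e^{-t\beta^2/2}$.

Let $H$ be the Hamming distance from $X'$ to $S$, measured on the $t$ seed indices. McDiarmid's inequality [16] bounds the probability of a deviation $h$ from $\mathbb EH$, on either given side, by $e^{-2h^2/t}$. Since
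$$\mathbb P\{H=0\}\ge e^{-(\gamma_0+c)t}\ge e^{-t\beta^2/2},$$
the lower-tail bound gives $\mathbb EH\le\beta t/2$. The upper-tail bound then gives $\mathbb P\{H>\beta t\}\le e^{-t\beta^2/2}$.

Outside these two exceptional events, a nearest entry of $S$ has gain at least $(1-\varepsilon/2)\Delta L$ in all but $2\beta t$ blocks. In the remaining blocks its gain is at least $-DL$. Its total gain is therefore at least
$$Lt\big[(1-\varepsilon/2)\Delta-2\beta(\Delta+D)\big]=(1-\varepsilon)\theta t.$$

Finally, condition on the index sequence of $X$ belonging to $\mathcal O$. This makes $X$ uniform on $\mathcal C_j$ and multiplies the failure probability by at most $e^{\gamma_0t}$. The result is at most $2e^{-3t\beta^2/8}$, which is at most $e^{-ct}$ for large $t$. ∎

## References

[1] N. Elkayam and M. Feder, "A pairwise-error-probability framework for one-shot information theory," arXiv:2608.06577, 2026.

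[2] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[3] Y. Polyanskiy, "Saddle point in the minimax converse for channel coding," *IEEE Trans. Inf. Theory*, vol. 59, no. 5, 2013.

[4] W. Matthews, "A linear program for the finite block length converse of Polyanskiy–Poor–Verdú via nonsignaling codes," *IEEE Trans. Inf. Theory*, vol. 58, no. 12, 2012.

[5] S. Barman and O. Fawzi, "Algorithmic aspects of optimal channel coding," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[6] R. A. Costa, M. Langberg, and J. Barros, "One-shot capacity of discrete channels," in *Proc. IEEE ISIT*, 2010.

[7] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inf. Theory*, vol. 41, no. 1, 1995.

[8] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch, and A. Martinez, "Information-theoretic foundations of mismatched decoding," *Found. Trends Commun. Inf. Theory*, vol. 17, no. 2–3, 2020.

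[9] I. Csiszár and J. Körner, "Graph decomposition: A new key to coding theorems," *IEEE Trans. Inf. Theory*, vol. 27, no. 1, 1981.

[10] J. Y. N. Hui, *Fundamental Issues of Multiple Accessing*, Ph.D. dissertation, MIT, 1983.

[11] N. Merhav, G. Kaplan, A. Lapidoth, and S. Shamai, "On information rates for mismatched decoders," *IEEE Trans. Inf. Theory*, vol. 40, no. 6, 1994.

[12] W. Ye *et al.*, "An optimal transport approach to the computation of the LM rate," in *Proc. IEEE GLOBECOM*, 2022.

[13] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[14] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

[15] G. D. Forney, Jr., *Concatenated Codes*. MIT Press, 1966.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989.

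[17] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman, "Derandomized graph products," *Computational Complexity*, vol. 5, 1995.
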